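# A Strong Converse for Every Concept Class and the Second-Order Term of PAC Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite blocklength analysis suggests that sample complexity has a leading term independent of the failure probability $\epsilon$, followed by a Gaussian correction of relative size $k^{-1/2}$. We settle both predictions for distribution-free realizable learning at small error, with the VC dimension $k$ as blocklength. The first holds for every concept class: its sample complexity at any fixed $\epsilon\in(0,1)$ is $1+o(1)$ times its sample complexity in expectation. The second fails. Lowering the failure probability from $\epsilon'$ to $\epsilon$ costs a factor of at most

$$\left(\frac{\log(1/\epsilon)}{\log(1/\epsilon')}\right)^{(1+o(1))\log\log k/\log k},$$

and some classes attain this factor. At this scale, the possible second-order terms are exactly the non-decreasing 1-Lipschitz functions of $\log\log(1/\epsilon)$. The upper bound comes from a sampling strategy that works for any fixed distribution-free learning algorithm with bounded loss.

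## 1 Introduction

A class of VC dimension $k$ can be learned to error $d$ with failure probability $\epsilon$ from $O((k+\log(1/\epsilon))/d)$ examples, and this order is optimal [4, 5]. The statement leaves a constant factor undetermined. It therefore cannot tell us whether raising the success probability from 1% to 99% requires several times more data or a vanishing fraction more.

Information theory answers the corresponding question in two stages. A *strong converse* shows that the leading term of the optimal rate does not depend on $\epsilon$. *Finite blocklength analysis* then identifies the term through which $\epsilon$ enters [3].

Sugiyama and Uchida [1] brought this program to learning by treating sampling as encoding and a fixed learning algorithm as decoding. They obtained a lower bound with a Gaussian dispersion term. It has no matching second-order upper bound, and their $\epsilon$-independent limit assumes that a remainder vanishes. Two questions are left. Does learning have a strong converse? If it does, what is the second-order term? We answer both in the distribution-free PAC model.

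Our first contribution concerns a fixed algorithm. Suppose that it reaches error $d$ from $n$ examples with some constant probability, however small, and that $nd$ is large. We show that resampling and validation turn it into an algorithm that reaches error $(1+o(1))d$ from $(1+o(1))n$ examples with any prescribed constant confidence (Theorem 4.4). The classical method [7] needs about $\log(1/\epsilon)/\log(1/\epsilon')$ independent datasets.

Our second contribution is a strong converse for every concept class (Theorem 4.5). It compares each class with its own optimal sample complexity, so it does not follow from a worst-case bound in terms of the VC dimension.

Our third contribution determines the second-order term (Theorem 4.6). Its largest possible relative size is of order $\log\log k/\log k$. We find the sharp constant and all limiting shapes at this scale. The widest transition follows a Gumbel law, and no bound of order $k^{-1/2}$ holds for all classes.

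## 2 Preliminaries

**Learning Problems.** A learning problem consists of an example space $\mathcal Z$, an output space $\mathcal H$, a class $\mathcal C\subseteq\mathcal H$, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. Write $L_P(h)=\mathbb E_P\,\ell(h,Z)$ and $L_P^*=\inf_{c\in\mathcal C}L_P(c)$. In the *agnostic* setting, every distribution $P$ is admissible. In the *realizable* setting, $P$ is admissible if $L_P(c)=0$ for some $c\in\mathcal C$. Algorithms may be randomized.

By a *concept class* we mean $\mathcal C\subseteq\mathcal H=\{0,1\}^{\mathcal X}$ on a countable domain, with the 0–1 loss, in the realizable setting. We use two facts about a concept class of VC dimension $k\ge2$.

- The one-inclusion graph algorithm has expected risk at most $k/(n+1)$ [6].
- Error $d\le1/8$ with failure probability at most $1/100$ requires $n\ge(k-1)/(32d)$ [4].

**Finite Blocklength Analysis.** For a memoryless source satisfying the regularity conditions of [3], the minimum rate at blocklength $k$, distortion $d$ and excess distortion probability $\epsilon$ is

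$$R(k,d,\epsilon)=R(d)+\sqrt{V(d)/k}\;Q^{-1}(\epsilon)+O(\log k/k).\tag{1}$$

Here $Q$ is the standard normal tail and $R(d)$ is the optimal rate under an *expected* distortion constraint. We examine the learning counterparts of the first two terms.

**Probabilistic Tools.** We use Chebyshev's inequality, the tensorization of entropy, and the following two bounds from [8].

- If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\ge\mu>a\ge0$, then
$$\mathbb P[X\le a]\le e^{-(\mu-a)^2/(2\mu)}.\tag{2}$$
- Let $W\in[0,1]$ be a function of independent variables. Suppose that $W^{(i)}$ does not depend on the $i$-th variable, that $0\le W-W^{(i)}\le b$, and that $\sum_i(W-W^{(i)})\le W$. The self-bounding inequality [8, Theorem 6.12], applied to $W/b$, gives
$$\mathbb P[|W-\mathbb EW|>t]\le2e^{-t^2/(3b)}\qquad(0<t\le1).\tag{3}$$

## 3 Confidence Amplification as Random Coding

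Following [1], we hold a learning algorithm $\mathcal A$ fixed as the decoder and design the sampling strategy. Suppose that $\mathcal A$ takes $n$ examples. The strategy has parameters $N,m\in\mathbb N$ and $0<p<p'<1$.

**Source:** Let $Z_1,\dots,Z_N$ be i.i.d. from $P$. We call them the *population*. Independently, let $X_1,\dots,X_N$ be i.i.d. uniform on $[0,1]$, and set $S_u=\{i:X_i\le u\}$. Only the examples indexed by $S_{p'}$ are actually drawn. The others appear only in the analysis.

**Codeword and Decoding:** A *trial on $S\subseteq[N]$* gives each $i\in S$ an independent multiplicity. Its law is Poisson with mean $-\log(1-p)$, conditioned to be positive. The resulting multiset is shuffled, and the examples at its first $n$ indices are passed to $\mathcal A$. If there are fewer than $n$ indices, the trial is *void*.

**Codebook:** We run $m^{2m}$ trials. Each uses an independent thinning of $S_{p'}$, in which every index is retained with probability $p/p'$.

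**Selection:** We return the output with the smallest empirical risk on $\lceil pn\rceil$ fresh examples.

**Role of Distribution-Freeness:** Fix the population and a set $J\subsetneq[N]$. In a trial on $S_p\setminus J$, the multiplicities outside $J$ are i.i.d. Poisson. Conditional on the trial not being void, $\mathcal A$ therefore receives $n$ i.i.d. examples from

$$P_J=\frac1{N-|J|}\sum_{i\notin J}\delta_{Z_i}.\tag{4}$$

This distribution is almost surely admissible. Hence $\mathcal A$ must keep its success probability after *any* small set of examples has been deleted. We will show that this property forces a sharp threshold.

## 4 Theoretical Analysis

**Notation.** Logarithms are natural. Put

$$K(x)=\frac{\log x}{\log\log x},\qquad g(\epsilon)=\log\log\frac1\epsilon.$$

### 4.1 Definition of Key Concepts

**Definition 4.1.** For $0<d\le1$, an *$(n,d,\epsilon)$ learner* takes $n$ i.i.d. examples and returns $H$ with $\mathbb P[L_P(H)>L_P^*+d]\le\epsilon$ for every admissible $P$.

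For a concept class $\mathcal C$ of VC dimension $k$, let $n^*(\mathcal C,d,\epsilon)$ be the least $n$ for which such a learner exists. Let $n^*(\mathcal C,d)$ be the least $n$ for which some learner has $\mathbb E L_P(H)\le d$ for every admissible $P$. The *rates* of $\mathcal C$ are

$$R(\mathcal C,\epsilon)=\limsup_{d\to0}\frac{d\,n^*(\mathcal C,d,\epsilon)}k,\qquad R(\mathcal C)=\limsup_{d\to0}\frac{d\,n^*(\mathcal C,d)}k.$$

By [6] and Markov's inequality, $R(\mathcal C)\le1$ and $R(\mathcal C,\epsilon)\le1/\epsilon$.

**Definition 4.2.** A sequence of concept classes $\mathcal C_j$ with VC dimensions $k_j\to\infty$ has *profile* $\psi:\mathbb R\to\mathbb R$ if, for every $\epsilon\in(0,1)$,

$$R(\mathcal C_j,\epsilon)=R(\mathcal C_j,1/e)\left(1+\frac{\psi(g(\epsilon))+o(1)}{K(k_j)}\right).$$

### 4.2 Sample Complexity for a Fixed Learning Algorithm

As a preparation, we prove a threshold theorem. It assumes neither monotonicity nor symmetry, which matters because a learning algorithm can become worse when given more data. See Appendix A for the proof.

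**Theorem 4.3.** *Fix $0<\epsilon<\epsilon'<1$ and $\Theta>g(\epsilon)-g(\epsilon')$. Let $p$ be sufficiently small and $\kappa=\log m/\log(1/p)$ sufficiently large, in terms of these three constants only. Put $p'=pe^{\Theta/\kappa}$. If $\phi:2^{[N]}\to[0,1]$ satisfies*

$$\mathbb E\,\phi(S_p\setminus J)\ge1-\epsilon'\quad\text{whenever }|J|\le m,$$

*then*

$$\mathbb P\Big[\mathbb E[\phi(S_p)\mid S_{p'}]\le m^{-m}\Big]\le\epsilon.$$

Taking $\phi$ to be the success probability of a trial gives the following result. The proof is in Appendix B.

**Theorem 4.4.** *Fix $0<\epsilon<\epsilon'<1$ and $\Theta>g(\epsilon)-g(\epsilon')$. There is $\nu_0$, depending only on these constants, with the following property. Let $\mathcal A$ be an $(n,d,\epsilon')$ learner for any realizable or agnostic learning problem, and let $\nu_0\le\nu\le nd$. There is a procedure that uses at most*

$$n\exp\big(\Theta/K(\nu)\big)$$

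*examples, calls $\mathcal A$ at most $e^\nu$ times, and returns one of its outputs $H$, such that for every admissible $P$,*

$$\mathbb P\left[L_P(H)>\Big(1+\frac1{\log\nu}\Big)(L_P^*+d)\right]\le\epsilon.$$

The theorem covers multiclass prediction, partial concepts, bounded regression, and stochastic optimization with bounded loss. A proper learner remains proper. If $\nu$ is a large constant, the overheads in sample size and risk are as small as desired, and the number of calls is independent of $n$ and of the problem.

### 4.3 Strong Converse

The next theorem establishes the counterpart of the first term of (1) and bounds the second. See Appendix C for the proof.

**Theorem 4.5.** *As $k\to\infty$, the following hold uniformly over concept classes $\mathcal C$ of VC dimension $k$.*

*(i) For every fixed $\epsilon\in(0,1)$,*
$$R(\mathcal C,\epsilon)=(1+o(1))R(\mathcal C).$$

*(ii) For every fixed $0<\epsilon<\epsilon'<1$,*
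$$1\le\frac{R(\mathcal C,\epsilon)}{R(\mathcal C,\epsilon')}\le\left(\frac{\log(1/\epsilon)}{\log(1/\epsilon')}\right)^{(1+o(1))/K(k)}.\tag{5}$$

Thus a single number $R(\mathcal C)$ governs the expected risk and every fixed confidence level, although this number varies with the class.

### 4.4 The Second-Order Term

Inequality (5) is the only restriction at its scale. The proof is deferred to Appendix D.

**Theorem 4.6.** *Every sequence of concept classes with finite VC dimensions tending to infinity has a subsequence with a profile. A function $\psi$ is the profile of some sequence if and only if it is non-decreasing and 1-Lipschitz, with $\psi(0)=0$. Every such profile is attained by finite classes.*

In particular, $\psi(t)=t$ gives classes with

$$R(\mathcal C,\epsilon)=R(\mathcal C,1/e)\left(1+\frac{\log\log k}{\log k}\Big(\log\log\frac1\epsilon+o(1)\Big)\right).\tag{6}$$

These classes attain (5), including its constant. Their rates at two distinct confidence levels differ by order $\log\log k/\log k$. No choice of leading term and bounded dispersion can put them in the form (1).

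**Interpretation of $K(k)$:** Replacing $P$ by the population perturbs the risk by a relative amount of order $p$. In exchange, one may delete about $m=k^{1-o(1)}$ examples, which narrows the transition to relative width $\log(1/p)/\log k$. The two quantities balance at $\log\log k/\log k$.

**Interpretation of $g(\epsilon)$:** In the extremal classes, certain groups of about $K(k)$ examples jointly reveal the target. Failure means that the sample contains no such group. This event behaves like a Poisson variable being zero, which produces the Gumbel quantile $g(\epsilon)$ in place of $Q^{-1}(\epsilon)$.

## 5 Related Work

The finite blocklength bounds of [1, 2] concern a specified source distribution. We take their questions and their fixed-decoder viewpoint to the distribution-free model. Equation (6) does not contradict their inequalities. It shows that the Gaussian form is not a general law of sample complexity.

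Optimal PAC bounds up to constant factors appear in [5, 9, 10, 11]. The closest general conversion is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [9]. It turns a leave-one-out guarantee into a high-probability bound and is stated with a constant-factor loss. Sharp constants for worst-case expected risk are studied in [12, 13]. Our results start from an arbitrary constant-confidence learner and compare each class with its own optimum. Validation is part of classical confidence amplification [7], and running a PAC learner on an empirical distribution is a standard device; see, for example, [14].

Theorem 4.3 belongs to the theory of influences and sharp thresholds [15, 16, 17]. Rossignol [18] obtained asymptotically sharp variance-type bounds for symmetric monotone properties, and records the $\log\log$ dependence on $\epsilon$ of the tribes example. The "it ain't over till it's over" theorems [19, 20] treat non-monotone functions with small influences. Greedy removal of influential coordinates goes back to [15].

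Our proof uses Gross's differentiation of norms [21], the martingale representation of entropy [22], and the interpolation approach to $L^1$–$L^2$ inequalities [23]. Small exponents come from reverse hypercontractivity [24], which was applied to second-order converses in [25]. The classes of Appendix D use the secret sharing scheme of Ito, Saito and Nishizeki [26].

## 6 Conclusion

Distribution-free learning has a strong converse, and a resampling strategy amplifies any fixed algorithm at vanishing relative cost. The largest second-order term has relative order $\log\log k/\log k$, and its possible shapes are exactly the non-decreasing 1-Lipschitz functions of the Gumbel quantile. The analogy with lossy compression is therefore exact at first order and breaks at second order.

## Appendix A. Proof of Theorem 4.3

### A.1 Preparation

For $f:2^{[N]}\to\mathbb R$, write $f^{+i}(x)=f(x\cup\{i\})$, $f^{-i}(x)=f(x\setminus\{i\})$ and $\mathbb E_uf=\mathbb Ef(S_u)$. For $f\ge0$, let

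$$\operatorname{Ent}_uf=\mathbb E_u[f\log f]-\mathbb E_uf\,\log\mathbb E_uf.$$

For $u\le p<1$, let $\Pi_{u,p}f(x)=\mathbb E[f(S_p)\mid S_u=x]$. This operator adds each missing element independently with probability $(p-u)/(1-u)$.

For $f_u=\Pi_{u,p}f$, differentiation gives

$$\partial_uf_u(x)=-\frac1{1-u}\sum_{i\notin x}\big(f_u^{+i}(x)-f_u^{-i}(x)\big).$$

Also $\frac{d}{du}\mathbb E_uh=\sum_i\mathbb E_u(h^{+i}-h^{-i})$ for fixed $h$. Consequently, for continuously differentiable $\varphi$,

$$\frac d{du}\mathbb E_u\varphi(f_u)=\sum_i\mathbb E_uB_\varphi(f_u^{+i},f_u^{-i}),\tag{7}$$

where $B_\varphi(\beta,\alpha)=\varphi(\beta)-\varphi(\alpha)-\varphi'(\alpha)(\beta-\alpha)$.

**Lemma A.1.** *For $q>1$, $0<u<1$ and $f\ge0$,*

$$\operatorname{Ent}_u(f^q)\le u\Big(\log\frac1u+\frac{q^2}{q-1}\Big)\sum_i\mathbb E_uB_{x^q}(f^{+i},f^{-i}).$$

*Proof.* By tensorization, homogeneity and continuity, it suffices to treat one coordinate, with $f^q$ equal to $z$ with probability $u$ and to $1$ otherwise. Then $B_{x^q}=\Phi(z):=z-1-q(z^{1/q}-1)$. Put

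$$a=q+\frac{q-1}q\log\frac1u,\qquad C=\frac{qa}{q-1}=\log\frac1u+\frac{q^2}{q-1}.$$

Suppose first that $z^{1-1/q}\le a$. The entropy is at most $u(z\log z-z+1)$. The functions $y\log y-y+1$ and $\Phi(y)$ vanish at $1$, as do their derivatives. The ratio of their second derivatives is $\frac q{q-1}y^{1-1/q}$, which is at most $C$ between $1$ and $z$. So the entropy is at most $uC\Phi(z)$.

Otherwise $z>1$, and the mean of $f^q$ is at least $\max\{1,uz\}$. The entropy is thus at most $uz\log(1/u)$. On the other hand, $\Phi(z)\ge z(1-q/a)=z\log(1/u)/C$. ∎

In the next two lemmas, $0<\theta\le1/2$, $0<p<1$, $r\ge1$ and $\Lambda\ge\log(2/p)+4/\theta$.

**Lemma A.2.** *If $0\le b\le1$ and $\mathbb E_pb\le e^{-r\Lambda}$, then*

$$\int_0^p\mathbb E_u(\Pi_{u,p}b)^{1+2\theta}\,du\le p\,(r^{-1}+2^{-r})\,\mathbb E_pb.$$

*Proof.* Assume $b\not\equiv0$, and put $b_u=\Pi_{u,p}b$. For $u\in[p/2,p]$, set $q=q(u)=(1+\theta)(p/u)^{1/\Lambda}$. Then $1+\theta\le q\le1+2\theta$, so $\log(1/u)+q^2/(q-1)\le\Lambda$. By (7) and Lemma A.1,

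$$\frac d{du}\frac{\log\mathbb E_ub_u^q}{q}=\frac1{q\,\mathbb E_ub_u^q}\left(\sum_i\mathbb E_uB_{x^q}(b_u^{+i},b_u^{-i})-\frac{\operatorname{Ent}_u(b_u^q)}{u\Lambda}\right)\ge0.$$

Comparing $u$ with $p$ gives

$$\mathbb E_ub_u^{1+2\theta}\le\mathbb E_ub_u^q\le(\mathbb E_pb)^{1+\log(p/u)/\Lambda}\le(u/p)^r\,\mathbb E_pb.$$

For $u<p/2$, Jensen's inequality bounds the left side by its value at $p/2$. Integration completes the proof. ∎

**Lemma A.3.** *Let $0\le f\le1$ and $f^{-i}-f^{+i}=b_i+c_i$, where $b_i$ and $c_i$ do not depend on coordinate $i$. Suppose that $0\le b_i\le f^{-i}$ and $\mathbb E_pb_i\le e^{-r\Lambda}$ for all $i$. Then*

$$\operatorname{Ent}_p(f+\theta)\le(1+\theta)\theta^{-2\theta}(r^{-1}+2^{-r})\,p\sum_i\mathbb E_pb_i+\frac{2p}{\theta^2}\sum_i\mathbb E_pc_i^2.$$

*Proof.* Integrate (7) over $[0,p]$ for the function $f+\theta$, with $\varphi(x)=x\log x$. The left side integrates to $\operatorname{Ent}_p(f+\theta)$.

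Fix $u$ and $i$. Put $w=(p-u)/(1-u)$, $\tilde b=\Pi_{u,p}b_i$ and $\tilde c=\Pi_{u,p}c_i$. The two arguments of $B_\varphi$ satisfy

$$\alpha-\beta=(1-w)(\tilde b+\tilde c),\qquad\alpha\ge(1-w)(\theta+\tilde b).$$

Since $B_\varphi(\beta,\alpha)\le(\alpha-\beta)^2/\alpha$, we obtain

$$B_\varphi(\beta,\alpha)\le\frac{(1+\theta)\tilde b^2+(1+1/\theta)\tilde c^2}{\theta+\tilde b}\le(1+\theta)\theta^{-2\theta}\tilde b^{1+2\theta}+\frac{2\tilde c^2}{\theta^2}.$$

Apply Lemma A.2 to the first term and Jensen's inequality to the second. ∎

### A.2 Proof of the theorem

Let $\theta\le1/4$ be the reciprocal of an integer, and put

$$\sigma=\frac{\theta^{2\theta}(1-\theta)(1-2\theta)}{(1+\theta)^2}.$$

Since $\sigma\to1$ as $\theta\to0$, the assumption on $\Theta$ lets us fix $\theta$ such that

$$\epsilon'':=\exp\Big(-e^{-\sigma\Theta}\log\frac1\epsilon-\frac{9\Theta\sqrt\theta}\epsilon\Big)>\epsilon'.$$

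Below, $p\to0$ and $\kappa\to\infty$. Note that $1/p=m^{1/\kappa}$ and $\kappa\le\log m$.

Suppose that the conclusion fails. Let $\bar\phi(y)=\mathbb E[\phi(S_p)\mid S_{p'}=y]$. Define $F(y)=1$ if $\bar\phi(y)\le m^{-m}$, and $F(y)=m^{-m}$ otherwise. Then

$$\mathbb E_{p'}F>\epsilon,\qquad F\bar\phi\le m^{-m}.\tag{8}$$

**Step 1: an interpolation.** For $J\subseteq[N]$, let $F_J(y)=\max_{I\subseteq J}F((y\setminus J)\cup I)$. For $0\le t\le\sigma\Theta$, put

$$u=pe^{t/(\sigma\kappa)},\qquad\xi=\kappa^{-2}e^t,\qquad f_{J,t}=(\Pi_{u,p'}F_J)^\xi,\qquad Y_J(t)=\mathbb E_uf_{J,t}.$$

The function $f_{J,t}$ takes values in $(0,1]$, ignores the coordinates in $J$, and is pointwise non-decreasing in $J$. Write $f=f_{J,t}$ and $y_i=1-f^{+i}/f^{-i}$. Equation (7), together with differentiation of the exponent, gives

$$-Y_J'(t)=\frac{\mathcal E}{\sigma\kappa}-\mathbb E_u[f\log f],\qquad\mathcal E=u\sum_i\mathbb E_u[f^{-i}\chi(y_i)],\tag{9}$$

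where $\chi(y)=y+\xi\big((1-y)^{1/\xi}-1\big)\ge0$. Hence $Y_J$ is non-increasing. Moreover $Y_J(\sigma\Theta)\ge\mathbb E_{p'}F$, so $\epsilon\le Y_J\le1$ throughout.

**Step 2: the deleted set.** Let $t_j=j\theta\sigma\Theta$ for $0\le j\le1/\theta$, and start with $J=\emptyset$. Whenever some $J'$ with $|J'|\le\theta^2m$ satisfies $Y_{J\cup J'}(t_j)>Y_J(t_j)+\theta$ for some $j<1/\theta$, replace $J$ by $J\cup J'$.

Each replacement increases $\sum_{j<1/\theta}Y_J(t_j)$ by more than $\theta$, and this sum is at most $1/\theta$. The process therefore stops with $|J|\le m$. Fix the resulting $J$. For $t\in[t_j,t_{j+1}]$ and $|J'|\le\theta^2m$, monotonicity gives

$$\mathbb E_u|f_{J\cup J',t}-f_{J,t}|\le\theta+Y_J(t_j)-Y_J(t_{j+1})=:\Delta(t).\tag{10}$$

By telescoping, the average of $\Delta$ over $[0,\sigma\Theta]$ is at most $2\theta$.

**Step 3: an entropy inequality.** We claim that

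$$\frac{\mathcal E}{\sigma\kappa}\ge\operatorname{Ent}_uf-4\sqrt{\theta+2\Delta(t)}.\tag{11}$$

Since $\operatorname{Ent}_uf\le1/e$, we may assume $\mathcal E\le\kappa$. Split $f^{-i}-f^{+i}$ into

$$b_i=f^{-i}y_i\mathbf 1\{y_i>\xi/\theta\},\qquad c_i=f^{-i}y_i\mathbf 1\{y_i\le\xi/\theta\}.$$

For $y>\xi/\theta$ we have $\chi(y)\ge y-\xi\ge(1-\theta)y$. For $y\le\xi/\theta$ and large $\kappa$,

$$\chi''(y)=(1/\xi-1)(1-y)^{1/\xi-2}\ge\frac{e^{-2/\theta}}{2\xi}.$$

As $\chi(0)=\chi'(0)=0$, it follows that

$$u\sum_i\mathbb E_ub_i\le\frac{\mathcal E}{1-\theta},\qquad u\sum_i\mathbb E_uc_i^2\le4\xi e^{2/\theta}\mathcal E.\tag{12}$$

Let $J'=\{i:\mathbb E_ub_i>m^{-(1-\theta)}\}$. By (12),

$$|J'|\le2\kappa m^{1-\theta+1/\kappa}\le\theta^2m.$$

Let $\bar f$ be the average of $f$ over the coordinates in $J'$, at bias $u$. Its differences vanish for $i\in J'$. For $i\notin J'$ they are the sums of the corresponding averages of $b_i$ and $c_i$.

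Apply Lemma A.3 to $\bar f$ at bias $u$, with $r=(1-2\theta)\kappa$ and $\Lambda=\log(2/p)+4/\theta$. Its hypothesis holds because $m^{-(1-\theta)}\le e^{-r\Lambda}$ for small $p$. Using (12) and $\xi=O(\kappa^{-2})$, we get

$$\operatorname{Ent}_u(\bar f+\theta)\le\left(\frac{(1+\theta)\theta^{-2\theta}}{(1-\theta)(1-2\theta)}+o(1)\right)\frac{\mathcal E}\kappa\le\frac{\mathcal E}{\sigma\kappa}.$$

The function $f_{J\cup J',t}$ is unchanged by averaging over $J'$. Thus (10) implies $\mathbb E_u|f-\bar f|\le2\Delta(t)$. On $[0,2]$ we have $|x\log x-y\log y|\le2\sqrt{|x-y|}$, by Cauchy–Schwarz and $\int_0^2(1+\log x)^2dx<4$. Therefore

$$|\operatorname{Ent}_uf-\operatorname{Ent}_u(\bar f+\theta)|\le4\sqrt{\theta+2\Delta(t)},$$

which proves (11).

**Step 4: integration.** Let $h=-\log Y_J$. Equations (9) and (11) give

$$h'\ge h-\frac4\epsilon\sqrt{\theta+2\Delta}.$$

Multiply by $e^{-t}$, integrate, and use concavity of the square root. This yields

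$$h(0)\le e^{-\sigma\Theta}\log\frac1\epsilon+\frac{4\Theta\sqrt{5\theta}}\epsilon.$$

Hence $Y_J(0)\ge\epsilon''$.

**Step 5: the contradiction.** Put $M=\Pi_{p,p'}F$ and $M_J=\Pi_{p,p'}F_J$. By (8),

$$\mathbb E_p[\phi M]=\mathbb E_{p'}[\bar\phi F]\le m^{-m}.$$

Let $w=(p'-p)/(1-p)$, so that $p\Theta/\kappa\le w\le1/2$. If $x\cap J=\emptyset$, every pattern on $J$ is added to $x$ with probability at least $w^m$, independently of the other coordinates. Thus $M(x)\ge w^mM_J(x)$. Also $\mathbb P[S_p\cap J=\emptyset]\ge2^{-m}$, and $2/w\le\sqrt m$ for large $\kappa$. Consequently,

$$\mathbb E[\phi(S_p\setminus J)M_J(S_p)]\le(2/w)^mm^{-m}\le m^{-m/2}.$$

For $a,b\in[0,1]$ and $0<\xi\le1$ we have $b^\xi\le1-a+(ab)^\xi$. Take $\xi=\kappa^{-2}$, and use the hypothesis on $\phi$ and Jensen's inequality:

$$Y_J(0)\le\epsilon'+m^{-m/(2\kappa^2)}=\epsilon'+o(1).$$

This contradicts Step 4. ∎

## Appendix B. Proof of Theorem 4.4

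Choose $\epsilon_1<\epsilon$, $\epsilon_1'>\epsilon'$ and $\Theta_1<\Theta$ with $\Theta_1>g(\epsilon_1)-g(\epsilon_1')$. Use the strategy of Section 3 with

$$p=\frac1{9\log\nu},\qquad m=\Big\lfloor\frac\nu{\log^6\nu}\Big\rfloor,\qquad N=\Big\lceil\frac{(1+p)n}p\Big\rceil+m,\qquad p'=pe^{\Theta_1/\kappa},$$

where $\kappa=\log m/\log(1/p)$. Asymptotics refer to $\nu\to\infty$ and are uniform in the problem, $n$, $d$ and $P$. We have $\kappa\sim K(\nu)$ and $p=o(1/\kappa)$.

Put $\varrho=L_P^*+d$, and let $\widehat L$ be the empirical risk on the population. Note that $\varrho N\ge\nu/p$ and $m/N\le pd$.

**Resources.** By Chebyshev's inequality, $|S_{p'}|\le(1+p)p'N$ with probability $1-o(1)$. If this fails, or if all trials are void, return the output of $\mathcal A$ on any $n$ of the examples. The sample size is at most

$$(1+p)p'N+\lceil pn\rceil=n\exp\big(\Theta_1/\kappa+O(p)\big)\le n\exp\big(\Theta/K(\nu)\big).$$

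The number of calls is at most $m^{2m}\le e^\nu$.

**Success on the population.** Choose $c\in\mathcal C$ with $L_P(c)\le L_P^*+pd$. Except with probability $1/(p\nu)$, the population satisfies

$$\widehat L(c)\le L_P(c)+p\varrho.$$

Fix such a population and any $J$ with $|J|\le m$. In a trial on $S_p\setminus J$, the total multiplicity is Poisson with mean at least $(1+p)n$. The trial is therefore void with probability at most $2/(p^2n)=o(1)$.

By (4), with probability at least $1-\epsilon'-o(1)$ the trial returns $h$ with $L_{P_J}(h)\le L_{P_J}(c)+d$. The functions $L_{P_J}$ and $\widehat L$ differ by at most $m/N\le pd$. Such an $h$ therefore satisfies

$$\widehat L(h)\le(1+4p)\varrho.\tag{13}$$

**Transfer to $P$.** Call an output *misleading* if it satisfies (13) but has $L_P(h)>(1+7p)\varrho$.

Consider a trial on $S_p$ with a random population. Condition on the indices passed to $\mathcal A$, the examples at those indices, and the output $h$. At least $N-n\ge(1-p)N$ examples remain i.i.d. from $P$. If $L_P(h)>(1+7p)\varrho$, their expected total loss is at least $(1+5p)\varrho N$. By (2), the probability of a misleading output is at most

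$$e^{-p^2\varrho N/4}\le e^{-p\nu/4}.$$

By Markov's inequality, with probability $1-o(1)$ over the population, its conditional probability is at most $e^{-p\nu/8}$. The law of $S_p\setminus J$ is that of $S_p$ conditioned to avoid $J$. So, simultaneously for all $|J|\le m$, a trial on $S_p\setminus J$ is misleading with probability at most $2^me^{-p\nu/8}=o(1)$.

**Amplification.** Given the population, let $\phi(S)$ be the probability that a trial on $S$ returns $h$ with $L_P(h)\le(1+7p)\varrho$. We have shown that, with probability $1-o(1)$ over the population,

$$\mathbb E\,\phi(S_p\setminus J)\ge1-\epsilon_1'\quad\text{for all }|J|\le m.$$

Apply Theorem 4.3. With probability at least $1-\epsilon_1-o(1)$ over the population and $S_{p'}$, each trial succeeds with conditional probability greater than $m^{-m}$. The $m^{2m}$ trials are conditionally independent, so one of them succeeds except with probability $e^{-m^m}$.

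**Selection.** By Chebyshev's inequality, the first successful output has validation risk at most $(1+8p)\varrho$, except with probability $2/(p^3\nu)$. By (2), the probability that any output of risk greater than $(1+9p)\varrho$ has such a small validation risk is at most

$$m^{2m}e^{-p^3\nu/4}=o(1).$$

Since $9p=1/\log\nu$, the total failure probability is at most $\epsilon_1+o(1)\le\epsilon$. ∎

## Appendix C. Proof of Theorem 4.5

**Proof of (ii).** The lower bound is immediate. Fix $\Theta>g(\epsilon)-g(\epsilon')$, put $\nu=k/\log k$, and take $r>\max\{kR(\mathcal C,\epsilon'),\nu\}$. For every sufficiently small $d$ there is a $(\lceil r/d\rceil,d,\epsilon')$ learner. Apply Theorem 4.4, let $d\to0$, and decrease $r$ to its lower limit. We obtain

$$R(\mathcal C,\epsilon)\le e^{(\Theta+o(1))/K(k)}\max\{R(\mathcal C,\epsilon'),1/\log k\}.\tag{14}$$

First use (14) with $\epsilon<\min\{\epsilon',1/100\}$. Its left side is then at least $(k-1)/(32k)$ by [4]. Thus, for each fixed $\epsilon'$ and all large $k$,

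$$R(\mathcal C,\epsilon')\ge1/33.\tag{15}$$

The maximum in (14) is therefore attained by its first entry. Letting $\Theta$ decrease to $g(\epsilon)-g(\epsilon')$ proves (ii).

**Proof of (i).** Fix $\eta\in(0,1/2)$. Markov's inequality gives

$$R\big(\mathcal C,1/(1+\eta)\big)\le(1+\eta)R(\mathcal C).\tag{16}$$

For the other direction, put $n=\lceil(1+\eta)kR(\mathcal C,\eta^2)/d\rceil$ and $n_1=\lceil\eta n\rceil$. By (15), $n_1d\ge\eta k/33$. For small $d$, run an $(n,d,\eta^2)$ learner and test its output on $n_1$ fresh examples. Keep the output if its empirical risk is at most $(1+\eta)d$. Otherwise, run the one-inclusion graph algorithm on $n_1$ further examples. This fallback has expected risk at most $33d/\eta$.

By Chebyshev's inequality, an output of risk at most $d$ is rejected with probability at most $33/(\eta^3k)$. An output of risk $L>(1+2\eta)d$ is kept with probability at most $4/(\eta^2Ln_1)$. Such outputs contribute at most $132d/(\eta^3k)$ to the expected risk.

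The total expected risk is at most $(1+35\eta+o(1))d$. Hence

$$R(\mathcal C)\le(1+35\eta+o(1))(1+2\eta)(1+\eta)\,R(\mathcal C,\eta^2).\tag{17}$$

By (ii), the rates at any two fixed failure probabilities have ratio $1+o(1)$. Combine this with (16) and (17), and let $\eta\to0$. ∎

## Appendix D. Proof of Theorem 4.6

### D.1 Necessity

For a sequence of classes, put

$$\psi_j(t)=K(k_j)\log\frac{R(\mathcal C_j,\exp(-e^t))}{R(\mathcal C_j,1/e)}.$$

These functions are non-decreasing and vanish at $0$. By (5), $\psi_j(t)-\psi_j(t')\le t-t'+o(1)$ for fixed $t>t'$. A diagonal subsequence converges on the rationals, and its limit extends to a non-decreasing 1-Lipschitz function. Monotonicity extends the convergence to all real $t$. Pointwise convergence of $\psi_j$ is equivalent to having a profile, so this proves the first assertion and necessity.

### D.2 From set families to concept classes

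Let $\mathcal I\subseteq2^{[N]}$ be nonempty and closed under taking subsets. For $\lambda\in[0,\infty)^N$, let $S$ contain each $i$ independently with probability $\pi_i=1-e^{-\lambda_i}$. Define

$$U=\sum_{i\notin S}\lambda_i,\qquad\Gamma(r)=\sup_\lambda\,\mathbb P[S\in\mathcal I,\ U>r].$$

**Lemma D.1.** *Let $a\ge1$ be the largest size of a member of $\mathcal I$. There is a finite concept class $\mathcal C$, of VC dimension $k\in\{a,a+1\}$, such that for all $r>0$:*

*(i) if $\Gamma(r)<\epsilon$, then $kR(\mathcal C,\epsilon)\le r$;*

*(ii) if $\Gamma(r)>\epsilon+2^{-N}$, then $kR(\mathcal C,\epsilon)\ge r$.*

*Proof.* A *secret* is a vector $w=(w_I)_{I\in\mathcal I}$ with entries in $[4^N]$. Its $i$-th *share* is

$$s_i(w)=\big(i,(w_I)_{I\not\ni i}\big).$$

The domain consists of all possible shares and one further point $\perp$. The concept $c_w$ is the indicator of $\{s_1(w),\dots,s_N(w)\}$.

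If $S\notin\mathcal I$, then $S$ is contained in no member of $\mathcal I$, so the shares indexed by $S$ determine $w$. A shattered set must consist of shares of one secret. Any $a+1$ of these determine the rest, and hence $k\le a+1$. Conversely, changing only $w_{I'}$ preserves exactly the shares indexed by $I'$. The shares indexed by any $I\in\mathcal I$ are therefore shattered, so $k\ge a$.

For both assertions, use a sample whose size is Poisson with mean $n'=r/d$. This size lies within $(n')^{2/3}$ of $n'$ with probability tending to $1$ as $d\to0$. Since the assumed inequalities are strict, it suffices to argue in this Poisson model.

(i) Let $S$ be the set of indices of the observed positive shares. It has the law above, with $\lambda_i$ equal to $n'$ times the mass of $s_i(w)$. Output $c_w$ if $S\notin\mathcal I$, and output the indicator of the observed positives otherwise. The risk is $U\mathbf 1\{S\in\mathcal I\}/n'$. It exceeds $d$ with probability at most $\Gamma(r)$.

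(ii) Choose $\lambda$ with $\mathbb P[S\in\mathcal I,U>r]>\epsilon+2^{-N}$. Give every possible share of index $i$ mass $\lambda_i/n'$, and give the remaining mass to $\perp$. This is possible for small $d$. Choose $w$ uniformly. The unlabeled sample is independent of $w$.

Fix $I\in\mathcal I$ with $\sum_{i\notin I}\lambda_i>r$. Condition on the unlabeled sample, the learner's randomness, and all entries of $w$ except $w_I$. All values of $w_I$ that make $S=I$ produce the same labeled sample, and hence the same output. Two distinct values give concepts at distance

$$\frac2{n'}\sum_{i\notin I}\lambda_i>2d.$$

The output has risk at most $d$ for at most one of these values. Thus $\mathbb P[S=I\text{ and success}]\le4^{-N}$. Summing over at most $2^N$ sets $I$, we see that the average failure probability exceeds $\epsilon$ by a margin independent of $d$. The same is true for some fixed $w$. ∎

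### D.3 A family with a prescribed transition

The difficulty is to control all $\lambda$ at once, since the learner must succeed for every distribution.

**Lemma D.2.** *Let $\rho:\mathbb R\to[0,\infty]$ be non-decreasing, and put $G(x)=\exp(-e^x\rho(x))$. For large integers $D$, let $N=\lceil D\log^2D\rceil$ and $K=K(D)$. There are families $\mathcal I$ as above, with members of size at most $(1+o(1))D$, such that for all fixed $x\in\mathbb R$ and $\eta>0$,*

$$G(x+\eta)-o(1)\le\Gamma(De^{x/K})\le G(x-\eta)+o(1).$$

*Proof.* Put

$$\zeta=(\log\log D)^{-1/2},\qquad j=\lceil(1+\zeta)K\rceil,\qquad b=D^{-1-\zeta/2},\qquad\omega=\sqrt{\log K}.$$

Since $\log(K/\log^2K)\ge\log\log D-3\log\log\log D$, for large $D$ we have

$$\big((\log^2K)/K\big)^j\le b.\tag{18}$$

**Construction.** Write $x(S)=K\log(|S|/D)$. Give each $j$-subset $A\subseteq[N]$ an independent exponential mark of mean $\binom Dj$. Say that $A$ *fires in $S$* if $A\subseteq S$ and its mark is at most $\rho(x(S))$. Let $\mathcal I$ consist of the sets $S$ with $x(S)\le\omega$ in which nothing fires. This family is closed under subsets and satisfies the size bound.

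Any $M$ specified $j$-subsets of a fixed $S$ all fail to fire with probability

$$\exp\left(-\rho(x(S))\,M\Big/\binom Dj\right).\tag{19}$$

The ratio $\binom{|S|}j/\binom Dj$ increases with $|S|$, and equals $e^{x(S)+o(1)}$ when $x(S)$ is bounded.

**Uniform concentration.** Given $\pi\in[0,1]^N$, call $A$ *light* if $\prod_{i\in A}\pi_i\le b$. Let $W_\pi$ be the probability, over $S$ with inclusion probabilities $\pi$, that some light set fires in $S$. It is a function of the marks.

Ignoring $A$ decreases $W_\pi$ by the probability that $A$ is the only light set that fires. Each decrease is at most $b$, and their sum is at most $W_\pi$. By (3),

$$\mathbb P\big[|W_\pi-\mathbb EW_\pi|>1/K\big]\le2\exp\big(-D^{1+\zeta/2}/(3K^2)\big).$$

There are $\exp(O(D\log^3D))$ vectors $\pi$ whose entries are multiples of $N^{-2}$. Call these *grid vectors*. As $D^{\zeta/2}$ exceeds every fixed power of $\log D$, we can fix marks such that

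$$|W_\pi-\mathbb EW_\pi|\le1/K\quad\text{for every grid vector }\pi.\tag{20}$$

For the rest of the proof, put $r=De^{x/K}$.

**Lower bound.** Take a constant grid vector $\pi_i=\bar\pi$ with

$$N\bar\pi=De^{(x+\eta/2)/K}+O(1/N).$$

Then $\bar\pi=O(\log^{-2}D)=o(1/K)$, and all $j$-sets are light by (18). With probability $1-o(1)$, both $|S|$ and $U$ equal $N\bar\pi(1+o(1/K))$. In that event $U>r$ and $x(S)\le x+3\eta/4\le\omega$. Equations (19) and (20) now give

$$\mathbb P[S\in\mathcal I,\ U>r]\ge G(x+\eta)-o(1).$$

**Upper bound.** It suffices to consider $\lambda$ with $\mathbb P[S\in\mathcal I,U>r]\ge1/K$. All estimates below are uniform over such $\lambda$.

Put $\mu=\sum_i\pi_i$. Both $|S|$ and $U$ have variance at most $\mu$, because $\lambda_i^2e^{-\lambda_i}\le1$. Chebyshev's inequality implies

$$\mu\le De^{\omega/K}+\sqrt{K\mu},\qquad\mathbb EU\ge r-\sqrt{K\mu}.$$

In particular, $\mu\le2D$. Using $\pi+(1-\pi)\log(1-\pi)\ge\pi^2/2$, we obtain

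$$\frac12\sum_i\pi_i^2\le\mu-\mathbb EU=O(\omega D/K),\qquad\mu\ge r-\sqrt{2KD}.$$

Round $\pi$ down to a grid vector. This changes both $\mu$ and the law of $S$, in total variation, by at most $1/N$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$,

$$x(S)\ge x-\frac\eta2,\qquad\frac1{|S|}\sum_{i\in S}\pi_i\le\frac{\log K}K.$$

For such $S$, all but a $1/\log K$ fraction of its $j$-subsets have average $\pi_i$ at most $(\log^2K)/K$. These subsets are light, by the arithmetic–geometric mean inequality and (18). Equation (19) yields

$$1-\mathbb EW_\pi\le G(x-\eta)+o(1).$$

Finally, $\mathbb P[S\in\mathcal I]\le1-W_\pi$, so (20) completes the proof. ∎

### D.4 Sufficiency

Let $\psi$ be non-decreasing and 1-Lipschitz with $\psi(0)=0$. Define

$$\tau(x)=\sup\{t:\psi(t)\le x\}\in[-\infty,\infty].$$

The Lipschitz condition gives $\tau(x+y)\ge\tau(x)+y$ for $y\ge0$. Hence $\rho(x)=e^{\tau(x)-x}$ is non-decreasing. Apply Lemmas D.2 and D.1 to obtain classes $\mathcal C_D$ of VC dimension $k_D$. Here $G(x)=\exp(-e^{\tau(x)})$.

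Fix $\epsilon\in(0,1)$ and put $t=g(\epsilon)$. For every $\eta>0$,

$$\tau(\psi(t)+\eta)\ge t+\eta,\qquad\tau(\psi(t)-\eta)\le t-\eta.$$

Therefore $G(\psi(t)+\eta)<\epsilon<G(\psi(t)-\eta)$. Applying the two lemmas at $x=\psi(t)\pm2\eta$, and then letting $\eta\to0$, gives

$$k_DR(\mathcal C_D,\epsilon)=D\exp\left(\frac{\psi(g(\epsilon))+o(1)}{K(D)}\right).\tag{21}$$

We have $k_D\le(1+o(1))D$ by construction. Since $R(\mathcal C_D,1/e)\le e$, equation (21) also gives $k_D\ge(1-o(1))D/e$. Thus $K(k_D)\sim K(D)$. Dividing (21) by its value at $\epsilon=1/e$ shows that the sequence has profile $\psi$. ∎

## Appendix E. Limitation

The failure probabilities are fixed, and the asymptotics converge slowly. Theorems 4.5 and 4.6 take $d\to0$ before $k\to\infty$. Theorem 4.4 holds at finite $d$, but its slack multiplies $L_P^*+d$, so it does not give an agnostic strong converse for arbitrarily small excess risk. Its sharpest form uses nearly exponentially many calls to $\mathcal A$. Finally, we do not evaluate $R(\mathcal C)$ for a given class or describe finer corrections for sequences whose profile is zero.
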